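\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Why Is the Ground Truth a Saddle Point in Robust Matrix Sensing?\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
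We revisit the recovery of a $d\times d$ positive semidefinite matrix of rank $r$ from $m$ Gaussian measurements with outliers, using the $\ell_1$-loss and a factor with $k>r$ columns. Ma and Fattahi proved that the true factors are not local minima when $m\lesssim d(k-r)$, and that they are strict saddle points if also $m\gtrsim dr$. Their proof maximizes a Gaussian process over a Grassmannian. We instead write down a descent direction by Gram--Schmidt orthogonalization, and verify it with scalar tail bounds and one triangle inequality. The resulting curvature, of order $-\sqrt{d/m}$, is optimal. This corrects the dimension-free coefficient in the original statement, which holds for a different normalization of the direction.
\end{abstract}

\section{Introduction}

Over-parameterized models trained with a robust loss often recover the ground truth from corrupted data. It is tempting to infer that the ground truth is a local minimum of the loss. Ma and Fattahi~\cite{MF25} showed that this inference fails in low-rank matrix recovery: over a wide range of sample sizes, the true solutions are strict saddle points.

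Their direction of negative curvature solves a random optimization problem, whose value is estimated through the metric entropy of the Grassmannian. This leads us to ask: \textit{Can one simply write the direction down and check it?} We show that one can.

\subsection{Robust Matrix Sensing}

Let $X^\star\in\bR^{d\times d}$ be positive semidefinite of rank $r\geq1$. We observe $y=\cA(X^\star)+\epsilon\in\bR^m$, where $\cA(X)_i=\inner{A_i}{X}$ and $\epsilon$ is noise. For a search rank $k\geq r$, the factorized problem is
\begin{equation}\tag{\texttt{MS-sym}}\label{MS}
\min_{W\in\bR^{d\times k}}\ f(W):=\frac1m\norm{y-\cA(WW^\top)}_1 .
\end{equation}
The \textit{true solutions} form the set $\cW=\{W:WW^\top=X^\star\}$. For each $W^\star\in\cW$,
\begin{equation}\label{eq:L}
f(W)-f(W^\star)=L(WW^\top-X^\star),\qquad
L(X):=\frac1m\bigl(\norm{\epsilon-\cA(X)}_1-\norm{\epsilon}_1\bigr).
\end{equation}

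\subsection{Summary of Contributions}

\paragraph{Sub-optimality.}
We give an elementary proof of the main theorem of~\cite{MF25} (Theorem~1 there), with the same sample size and with no loss in the probability or the range of step sizes. It uses no covering number, supremum of a random process, concentration of Lipschitz functions, or eigenvalue estimate. Table~\ref{tab} compares the two proofs. We depart from the printed statement in its coefficient of $\gamma^2$, which is false as written. We prove the optimal coefficient, and also the printed one under the normalization that the original proof actually uses.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{p{2.4cm}p{6.5cm}p{5.4cm}}
\toprule
 & Proof in~\cite{MF25} & This paper\\
\midrule
Direction & Maximizer of a Gaussian process & Gram--Schmidt on one block\\
Size of the gain & Szarek's covering bound, Sudakov minoration, concentration of suprema & Sum of independent $\chi$ variables\\
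Step size & Uniform bound on $\norm{A_i}_F$, followed by termwise linearization & One triangle inequality\\
\bottomrule
\end{tabular}
\caption{\footnotesize Ingredients in the proof that no true solution is a local minimum.}\label{tab}
\end{table}

\paragraph{Criticality and global optimality.}
To complete the strict saddle result, we derive both parts of~\cite[Theorem~2]{MF25} from one inequality. This step uses textbook tools and does not invoke a restricted isometry theorem. The strict saddle property of rank-balanced solutions in asymmetric sensing follows as well. We do not treat rank-imbalanced solutions or matrix completion.

\subsection{Proof Idea: Steering the Measurements}

Let $u$ be the normalized sign pattern of the large outliers. We look for a low-rank matrix $UU^\top$ whose measurement vector is nearly a positive multiple of $u$. Adding a small multiple of it to $X^\star$ shrinks those outliers and barely affects the other residuals.

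The difficulty is that $UU^\top$ is quadratic in $U$. However,
\[
\begin{bmatrix}I\\Q\end{bmatrix}\begin{bmatrix}I\\Q\end{bmatrix}^\top
=\begin{bmatrix}I&Q^\top\\Q&QQ^\top\end{bmatrix}
\]
has a lower-left block that is \textit{linear} in $Q$. We align $Q$ with the same block of $\sum_iu_iA_i$ and look at no other part of the data. That block contributes an exact multiple of $u$. Everything else is independent of $Q$ and contributes a small Gaussian vector.

\subsection{Related Work}

\paragraph{Saddles at the ground truth}
The closest work is~\cite{MF25}, and we know of no other proof of its main theorem. We retain three of its ideas: perturbing within the kernel of $W^\star$, forming the signed sum $\sum_iu_iA_i$, and controlling unused data by independence. Wang, Ma and Fattahi~\cite{WMF26} build on that result and show that the true solutions admit no identifiable manifold. Gong, Lai and Ma~\cite{GLM26} prove a strict saddle theorem for robust PCA.

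\paragraph{Effect of noise}
Global optimality with $m\gtrsim dk$ samples is due to Ding et al.~\cite{DJC21}, following the exactly parameterized case~\cite{LZSV20,CCD21}. It is known from related problems that more than half of the measurements may be corrupted when the noise is independent of the design~\cite{MF23,DNS21}.

\paragraph{Probabilistic techniques}
The law of the QR factors of a Gaussian matrix goes back to Bartlett~\cite{Bar33}. Splitting off one component of a Gaussian operator is a standard device; see~\cite[Section~3]{SZ24} for related arguments in matrix sensing. Our Lemma~\ref{lem:lower} adapts a known type of estimate to the noisy loss. Negahban and Wainwright~\cite{NW11} proved an $\ell_2$ version, and McRae~\cite[Lemma~7]{McR25} proved an $\ell_1$ version for rank-one measurements by symmetrization.

\paragraph{Notations.}
For matrices, $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ are the operator, Frobenius and nuclear norms. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. We set $\sgn(0)=0$. The symbols $\lesssim$, $\gtrsim$ and $\Omega$ hide universal constants, which in hypotheses are taken suitably small or large. Statements about~\cite{MF25} refer to its arXiv version.

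\section{Main Results}

\subsection{Problem Formulation}

We work in the model of~\cite{MF25}.

\begin{assumption}[Matrix Sensing Model]\label{as:A}
The matrices $A_1,\dots,A_m$ are independent and standard Gaussian.
\end{assumption}

\begin{assumption}[Noise Model]\label{as:noise}
The noise is generated independently of the $A_i$ and independently across indices. An index $i$ belongs to the corrupted set $\cS$ with probability $p$. If $i\notin\cS$, then $\epsilon_i=0$. If $i\in\cS$, then $\epsilon_i$ follows a law under which $\bP(|\epsilon_i|\geq t_0)\geq p_0$, where $0<t_0,p_0\leq1$.
\end{assumption}

Both assumptions are in force throughout, and we write $q=pp_0$.

\subsection{Local Landscape of Matrix Sensing}

\paragraph{Symmetric matrix sensing.}
We begin with the main theorem.

\begin{theorem}[Sub-optimality of true solutions]\label{thm:main}
Consider~\ref{MS} with $k>r$ and $m\leq2^{-18}qd\min\{k-r,d\}$. With probability at least $1-\exp(-\Omega(qm))$, no true solution is a local minimum. Specifically, every $W^\star\in\cW$ has a direction $\Delta W$ with $\norm{\Delta W}_F=1$ for which the following hold.
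\begin{itemize}
\item For all $\gamma^2\leq t_0\sqrt{\max\{1,qm/2\}/d}$, and in particular for all $\gamma^2\leq t_0/\sqrt d$,
\[
f(W^\star+\gamma\Delta W)-f(W^\star)\leq-\frac1{100}\sqrt{\frac{qd}{m}}\,\gamma^2 .
\]
\item Let $\Delta W'$ be the positive multiple of $\Delta W$ with $\norm{\Delta W'(\Delta W')^\top}_F=1$. For all $\gamma^2\lesssim t_0\min\{d^{-1/2},\,q+d^{-1}\}$,
\[
f(W^\star+\gamma\Delta W')-f(W^\star)\leq-2\gamma^2 .
\]
\end{itemize}
\end{theorem}

For $k\leq d$, the hypothesis is the condition $m\lesssim pp_0d(k-r)$ of~\cite{MF25}. For larger $k$, the cap at $d$ is implicit in the original proof and is necessary (Remark~\ref{rem}).

\begin{theorem}[Optimality of true solutions]\label{thm:lower}
Consider~\ref{MS} with $k\geq r$ and $p<1$. The following hold with probability at least $1-\exp(-\Omega((1-p)^2m))$.
\begin{itemize}
\item If $m\gtrsim dr/(1-p)^2$, then for all $W^\star\in\cW$, all $\Delta W$ with $\norm{\Delta W}_F=1$ and all $\gamma\geq0$,
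\[
f(W^\star+\gamma\Delta W)-f(W^\star)\geq-8\sqrt{\frac dm}\,\gamma^2 .
\]
\item If $m\gtrsim dk/(1-p)^2$, then $\cW$ is the set of global minimizers of $f$.
\end{itemize}
\end{theorem}

This contains~\cite[Theorem~2]{MF25}, which assumes $p<1/2$, has $(1-2p)^4$ in place of $(1-p)^2$, and has a coefficient of order $1+\sqrt{dk/m}$. Together, the two theorems give the strict saddle property.

\begin{corollary}\label{cor:sym}
Suppose that $p<1$ and $dr/(1-p)^2\lesssim m\lesssim qd\min\{k-r,d\}$. With probability at least $1-\exp(-\Omega(qm))-\exp(-\Omega((1-p)^2m))$, every true solution of~\ref{MS} is a critical point and a strict saddle.
\end{corollary}

For fixed noise parameters and $2r\leq k\leq d$, this is the range $dr\lesssim m\lesssim dk$ of~\cite[Corollary~1]{MF25}.

\paragraph{The coefficient of $\gamma^2$.}
As printed, \cite[Theorem~1]{MF25} asserts a change $\lesssim-\gamma^2$ along a direction with $\norm{\Delta W}_F=1$. This cannot hold with a universal constant. Take $r=1$, $k=d$, $p=1/4$, $p_0=1$ and $m=\lceil d^{3/2}\rceil$. The hypotheses hold for large $d$, but Theorem~\ref{thm:lower} limits the decrease to $8d^{-1/4}\gamma^2$.

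The discrepancy is one of normalization. The original proof takes $UU^\top=P/\sqrt{r_0}$, where $P$ is an orthogonal projection of rank $r_0$, and treats $\norm{U}_F$ as at most $1$. In fact $\norm{UU^\top}_F=1$ and $\norm{U}_F^2=\sqrt{r_0}$. The second statement of Theorem~\ref{thm:main} gives the printed coefficient in that normalization. Its range is the printed $\gamma^2\lesssim t_0/\sqrt d$ whenever $q\gtrsim d^{-1/2}$. Some such restriction is needed, because $f\geq0$ and $f(W^\star)$ can be of order $qt_0$.

For unit directions, the first statement gives the printed coefficient when $m\lesssim qd$. The next result shows that nothing better is available for other values of $m$.

\begin{proposition}[Sharpness]\label{prop:sharp}
With probability at least $1-e^{-pm/3}-e^{-d/2}$, for all $W^\star\in\cW$, all $\Delta W$ with $\norm{\Delta W}_F=1$ and all $\gamma\geq\sqrt{\tr X^\star}$,
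\[
f(W^\star+\gamma\Delta W)-f(W^\star)\geq-15\sqrt{pd/m}\,\gamma^2 .
\]
\end{proposition}

The step sizes in Theorem~\ref{thm:main} do not depend on $X^\star$. Taking $p_0=1$ and $\tr X^\star$ small therefore shows that the order $\sqrt{qd/m}$ is optimal whenever $qm$ and $d$ are large.

\paragraph{Asymmetric matrix sensing.}
Now let $X^\star\in\bR^{d_1\times d_2}$ have rank $r$, and replace $WW^\top$ in~\ref{MS} by $W_1W_2$ with $W_1\in\bR^{d_1\times k}$ and $W_2\in\bR^{k\times d_2}$. A factorization $X^\star=W_1^\star W_2^\star$ is \textit{rank-balanced} if both factors have rank $r$. The following corresponds to~\cite[Corollary~2]{MF25}.

\begin{corollary}\label{cor:asym}
Let $d=\max\{d_1,d_2\}$, $2r<k\leq\min\{d_1,d_2\}$ and $p<1$. If $dr/(1-p)^2\lesssim m\lesssim qd(k-2r)$, then, with the probability in Corollary~\ref{cor:sym}, every rank-balanced true solution is a critical point and a strict saddle.
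\end{corollary}

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} and Proposition~\ref{prop:sharp}, and Section~\ref{sec:saddle} proves the corollaries.

\section{Preliminaries}\label{sec:prelim}

\subsection{Critical and Strict Saddle Points}

A point $x$ of a locally Lipschitz function $f$ is (Clarke) \textit{critical} if
\[
\limsup_{x'\to x,\ \gamma\downarrow0}\frac{f(x'+\gamma v)-f(x')}{\gamma}\geq0\quad\text{for every }v.
\]
As in~\cite{MF25}, a critical point is a \textit{strict saddle} if, for some $v$ and $c>0$, we have $f(x+\gamma v)-f(x)\leq-c\gamma^2$ for all small $\gamma\geq0$.

\subsection{Elementary Tail Bounds}

Theorem~\ref{thm:main} needs only the bounds in this subsection. For a binomial variable $Y$ and $0<\delta<1$, Chernoff's inequalities give
\[
\bP\bigl(Y<(1-\delta)\bE Y\bigr)\leq e^{-\delta^2\bE Y/2},\qquad \bP(Y>2\bE Y)\leq e^{-\bE Y/3}.
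\]

\begin{lemma}\label{lem:tails}
Let $g\in\bR^N$ be a centered Gaussian vector with covariance $\Sigma$.
\begin{itemize}
\item[(a)] If $\Sigma\preceq I$, then $\bP(\norm{g}_2>2\sqrt N)\leq e^{-N/2}$.
\item[(b)] If $\Sigma=I$, then $\bP(\norm{g}_1<N/8)\leq e^{-N}$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), diagonalizing $\Sigma$ gives $\bE e^{\norm{g}_2^2/4}\leq2^{N/2}$. In (b), each $|g_i|$ has density at most $1$, so $\bE e^{-8\norm{g}_1}\leq8^{-N}$. Markov's inequality bounds the two probabilities by $(\sqrt2/e)^N$ and $(e/8)^N$, respectively.
\end{proof}

\subsection{Standard Inequalities for the Lower Bounds}

The following textbook facts are not used in the proof of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(F1)] A standard Gaussian $d_1\times d_2$ matrix $G$ has $\bE\norm{G}\leq\sqrt{d_1}+\sqrt{d_2}$ \cite[Theorem~7.3.1]{Ver18}.
\item[(F2)] If $g$ is standard Gaussian and $\phi$ is $\Lambda$-Lipschitz, then $\bP(\phi(g)>\bE\phi(g)+t)\leq e^{-t^2/(2\Lambda^2)}$ for $t>0$ \cite[Theorem~5.6]{BLM13}.
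\item[(F3)] Let $K$ be compact, let $\psi_i:\bR\to\bR$ be $1$-Lipschitz with $\psi_i(0)=0$, and let $\sigma_i$ be independent uniform signs, independent of the $A_i$. By symmetrization and contraction \cite[Section~11.3]{BLM13},
\[
\bE\sup_{X\in K}\sum_i\bigl(\bE\psi_i(\inner{A_i}{X})-\psi_i(\inner{A_i}{X})\bigr)
\leq2\,\bE\sup_{X\in K}\sum_i\sigma_i\inner{A_i}{X}.
\]
\end{itemize}

\section{Symmetric Case: Sub-optimality via an Explicit Perturbation}\label{sec:main}

The next lemma steers the measurements of a low-rank positive semidefinite matrix toward any prescribed vector.

\begin{lemma}\label{lem:steer}
Fix a unit vector $u\in\bR^m$ and an integer $1\leq\ell\leq d/4$. With probability at least $1-2e^{-\ell d/4}-e^{-m/2}$, there is $U\in\bR^{d\times\ell}$ with $U^\top U=I_\ell/\ell$ such that
\[
\cA(UU^\top)=\mu u+\xi,\qquad\text{where}\quad
\frac{\sqrt d}{32}\leq\mu\leq\sqrt d\quad\text{and}\quad\norm{\xi}_1\leq\frac{2m}{\sqrt\ell}.
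\]
\end{lemma}

Note that $\norm{U}_F=1$ and $\norm{UU^\top}_F=\ell^{-1/2}$. We first deduce the theorem and then prove the lemma.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $n$ count the indices with $|\epsilon_i|\geq t_0$. With probability at least $1-e^{-qm/8}$ we have $n\geq qm/2$, and hence also $n\geq1$. Condition on such a noise vector. Set $u_i=\sgn(\epsilon_i)/\sqrt n$ on those indices and $u_i=0$ elsewhere, and let
\[
\ell=\lceil2^{15}m/(qd)\rceil .
\]
The hypothesis gives $\ell\leq\lceil\min\{k-r,d\}/8\rceil$ and $d\geq2^9$, so $\ell\leq\min\{k-r,d/4\}$. Take $U$, $\mu$ and $\xi$ from Lemma~\ref{lem:steer}. Since $\ell d\geq2^{15}m$, the overall success probability is at least $(1-e^{-qm/8})(1-e^{-m/4})\geq1-\exp(-\Omega(qm))$. Since $nd\ell\geq2^{14}m^2$, we have $\norm{\xi}_1\leq\sqrt{nd}/64$.

Every $W^\star\in\cW$ has rank $r$, so there is $V\in\bR^{k\times\ell}$ with orthonormal columns and $W^\star V=0$. The direction $\Delta W=UV^\top$ has unit Frobenius norm and satisfies
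\[
(W^\star+\gamma\Delta W)(W^\star+\gamma\Delta W)^\top=X^\star+\gamma^2UU^\top .
\]
Let $\gamma^2\leq t_0\sqrt{n/d}$. Then every entry $\gamma^2\mu u_i$ lies between $0$ and $\epsilon_i$, so $\norm{\epsilon-\gamma^2\mu u}_1=\norm{\epsilon}_1-\gamma^2\mu\sqrt n$. By~\eqref{eq:L} and the triangle inequality,
\begin{equation}\label{eq:descent}
f(W^\star+\gamma\Delta W)-f(W^\star)
\leq-\frac{\gamma^2}{m}\bigl(\mu\sqrt n-\norm{\xi}_1\bigr)
\leq-\frac{\sqrt{nd}}{64m}\,\gamma^2 .
\end{equation}
As $n\geq\max\{1,qm/2\}$, this proves the first statement.

The second statement is a rescaling. We have $\Delta W'=\ell^{1/4}\Delta W$, so~\eqref{eq:descent} gives a decrease of at least $\gamma^2\sqrt{nd\ell}/(64m)\geq2\gamma^2$ for $\gamma^2\leq t_0\sqrt{n/(d\ell)}$. If $\ell=1$, then $n/(d\ell)\geq1/d$. Otherwise $\ell\leq\min\{2^{16}m/(qd),d\}$, and so $n/(d\ell)\geq\max\{2^{-17}q^2,d^{-2}\}$. \qed

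\subsection{Proof of Lemma~\ref{lem:steer}}

Let $B$ be the lower-left $(d-\ell)\times\ell$ block of $\sum_iu_iA_i$, which is a standard Gaussian matrix. Gram--Schmidt gives $B=QR$, where $Q^\top Q=I_\ell$ and $R$ is upper triangular with positive diagonal. Define
\[
U=\frac1{\sqrt{2\ell}}\begin{bmatrix}I_\ell\\Q\end{bmatrix},
\qquad
\mu=\frac{\inner{B}{Q}}{2\ell}=\frac{\tr R}{2\ell}.
\]
Then $U^\top U=I_\ell/\ell$. Let $\widehat B$ have the size of $A_i$, with lower-left block $B$ and zeros elsewhere, and write $A_i=u_i\widehat B+A_i'$. The lower-left block of $UU^\top$ is $Q/(2\ell)$, so
\[
\cA(UU^\top)=\mu u+\xi,\qquad \xi_i=\inner{A_i'}{UU^\top}.
\]

\paragraph{Bounding $\xi$.}
The map $(A_i)_i\mapsto(u_i\widehat B)_i$ is an orthogonal projection: it is $uu^\top$ tensored with the coordinate projection onto the block. The complementary part $(A_i')_i$ is therefore centered Gaussian, has covariance at most $I$, and is independent of $B$. Since $U$ depends only on $B$, the vector $\xi$ is, given $B$, centered Gaussian with covariance at most $\norm{UU^\top}_F^2I=I/\ell$. By Lemma~\ref{lem:tails}(a),
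\[
\norm{\xi}_1\leq\sqrt m\,\norm{\xi}_2\leq2m/\sqrt\ell
\]
except with probability $e^{-m/2}$.

\paragraph{Bounding $\mu$.}
Choose an orthonormal basis for the orthogonal complement of the first $j-1$ columns of $B$, depending only on those columns. Let $g_j$ list the inner products of column $j$ with this basis, so that $R_{jj}=\norm{g_j}_2$. Given the earlier columns, $g_j$ is standard Gaussian of dimension $d-\ell-j+1\in[d/2,d]$. Hence $g=(g_1,\dots,g_\ell)$ is standard Gaussian of dimension $N\in[\ell d/2,\ell d]$. By Cauchy--Schwarz and Lemma~\ref{lem:tails},
\[
\frac{\ell\sqrt d}{16}\leq\frac{\norm{g}_1}{\sqrt d}\leq\tr R\leq\sqrt\ell\,\norm{g}_2\leq2\ell\sqrt d
\]
except with probability $2e^{-\ell d/4}$. Dividing by $2\ell$ gives the bounds on $\mu$. \qed

\section{Matching Lower Bounds}\label{sec:lower}

Both parts of Theorem~\ref{thm:lower} come from one estimate, valid for matrices of every rank.

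\begin{lemma}\label{lem:lower}
Let $\kappa=(1-p)/4>0$ and $\lambda=8\sqrt{d/m}$. With probability at least $1-2e^{-\kappa^2m/8}$,
\[
L(X)\geq\kappa\norm{X}_F-\lambda\norm{X}_*\qquad\text{for all }X.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $X=X_1+X_2$ with $\rank X_1\leq\rho$, and let $P$ be the orthogonal projection onto the column space of $X_1$. Then
\[
\norm{X}_*\leq\norm{PX}_*+\norm{(I-P)X_2}_*\leq\sqrt\rho\,\norm{X}_F+\norm{X_2}_* .
\]
If $m\geq2^{12}d\rho/(1-p)^2$, then $\lambda\sqrt\rho\leq\kappa/2$, and Lemma~\ref{lem:lower} yields
\begin{equation}\label{eq:lower}
L(X)\geq\tfrac\kappa2\norm{X}_F-\lambda\norm{X_2}_* .
\end{equation}
For the first statement, use the splitting of~\cite{MF25}:
\[
X_1=\gamma\bigl(W^\star\Delta W^\top+\Delta W{W^\star}^\top\bigr),\qquad X_2=\gamma^2\Delta W\Delta W^\top .
\]
Here $\rho=2r$ and $\norm{X_2}_*=\gamma^2$. For the second statement, take $X_1=WW^\top-X^\star$, $X_2=0$ and $\rho=2k$. Then~\eqref{eq:lower} gives $f(W)>f(W^\star)$ for every $W\notin\cW$.
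\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Except with probability $e^{-(1-p)m/18}\leq e^{-\kappa^2m/8}$, at least $\frac23(1-p)m$ entries of $\epsilon$ vanish. Condition on such a noise vector. Set $\psi_i(z)=|z|$ if $\epsilon_i=0$, and $\psi_i(z)=-\sgn(\epsilon_i)z$ otherwise. Since $|\epsilon_i-z|-|\epsilon_i|\geq\psi_i(z)$,
\[
L(X)\geq h(X):=\frac1m\sum_i\psi_i(\inner{A_i}{X}),
\qquad
\bE h(X)\geq\tfrac23(1-p)\sqrt{2/\pi}\,\norm{X}_F\geq2\kappa\norm{X}_F .
\]
Let $K=\{X:\kappa\norm{X}_F+\lambda\norm{X}_*\leq1\}$ and $Z=\sup_{X\in K}(\bE h(X)-h(X))$. By (F3) and (F1),
\[
\bE Z\leq\frac2{m\lambda}\,\bE\Bigl\lVert\sum_i\sigma_iA_i\Bigr\rVert\leq\frac{4\sqrt{d/m}}{\lambda}=\frac12 .
\]
On $K$ we have $\norm{X}_F\leq1/\kappa$, so $Z$ is a $1/(\kappa\sqrt m)$-Lipschitz function of $(A_i)_i$. By (F2), $Z\leq1$ except with probability $e^{-\kappa^2m/8}$. On that event, positive homogeneity gives $h(X)\geq\bE h(X)-\kappa\norm{X}_F-\lambda\norm{X}_*$ for all $X$.
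\end{proof}

\begin{remark}\label{rem}
Taking $\rho=d$ and $X_2=0$ in~\eqref{eq:lower} shows that $m\gtrsim d^2/(1-p)^2$ samples give global optimality for every $k$. Also, if $p<1/2$ and the values of the outliers may depend on the $A_i$, one can take $\psi_i(z)=-|z|$ on $\cS$ and $\psi_i(z)=|z|$ elsewhere. Then $\bE h(X)=\sqrt{2/\pi}\,(1-2|\cS|/m)\norm{X}_F$. With Hoeffding's inequality for $|\cS|$, the same proof gives Theorem~\ref{thm:lower} with $1-2p$ in place of $1-p$.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $M=\sum_i\sgn(\epsilon_i)A_i$. By convexity of the $\ell_1$-norm, $mL(X)\geq-\inner{M}{X}\geq-\norm{M}\norm{X}_*$. Given the noise, $M$ is a standard Gaussian matrix scaled by at most $\sqrt{|\cS|}$. Chernoff's inequality, (F1) and (F2) give $\norm{M}\leq3\sqrt{2pmd}\leq5\sqrt{pmd}$ with the stated probability. Finally, $X=(W^\star+\gamma\Delta W)(W^\star+\gamma\Delta W)^\top-X^\star$ satisfies $\norm{X}_*\leq2\gamma\sqrt{\tr X^\star}+\gamma^2\leq3\gamma^2$.
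\end{proof}

\section{Strict Saddle Property}\label{sec:saddle}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Divide the first bound of Theorem~\ref{thm:lower} by $\gamma$ and let $\gamma\downarrow0$. This shows that every $W^\star\in\cW$ is critical. Theorem~\ref{thm:main} supplies a direction of quadratic decrease.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
By transposition, assume that $d=d_1$. The proofs of Lemma~\ref{lem:lower} and~\eqref{eq:lower} apply unchanged to $d_1\times d_2$ matrices. For a unit direction $(\Delta W_1,\Delta W_2)$, take $X_1=\gamma(W_1^\star\Delta W_2+\Delta W_1W_2^\star)$ and $X_2=\gamma^2\Delta W_1\Delta W_2$. Then $\rank X_1\leq2r$ and $\norm{X_2}_*\leq\gamma^2$, and criticality follows as above.

For descent, define $n$, $u$, $\ell$ and $Q$ as in Section~\ref{sec:main}. Now $\ell\leq\min\{k-2r,d/4\}$. Put
\[
U_1=\frac1{\sqrt{2\ell}}\begin{bmatrix}0\\Q\end{bmatrix}\in\bR^{d_1\times\ell},
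\qquad
U_2=\frac1{\sqrt{2\ell}}\begin{bmatrix}I_\ell&0\end{bmatrix}\in\bR^{\ell\times d_2}.
\]
The product $U_1U_2$ has lower-left block $Q/(2\ell)$ and Frobenius norm at most $\ell^{-1/2}$, and it depends only on $B$. These are the only properties of $UU^\top$ used in proving Lemma~\ref{lem:steer}, so $\cA(U_1U_2)=\mu u+\xi$ with the same bounds.

Since $\ell\leq k-2r$, there is $V\in\bR^{k\times\ell}$ with orthonormal columns such that $W_1^\star V=0$ and $V^\top W_2^\star=0$. A step $\gamma$ along the unit direction $(U_1V^\top,VU_2)$ changes the product by exactly $\gamma^2U_1U_2$. The bound~\eqref{eq:descent} follows as before.
\end{proof}

\section{Discussion and Future Directions}

The proof separates two effects. The gain on the outliers, of order $\sqrt{nd}$, does not grow with the rank $\ell$ of the perturbation. The cost, of order $m/\sqrt\ell$, falls as $\ell$ grows. Over-parameterization thus creates the saddle by averaging away the cost, and this is why the curvature does not depend on $k$.

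For fixed noise parameters, Theorems~\ref{thm:main} and~\ref{thm:lower} place that curvature at order $-\sqrt{d/m}$, so the saddle is very flat when $m\gg d$. Whether this flatness helps to explain the behavior of the sub-gradient method studied in~\cite{MF23,WMF26} is a question we leave open. So is the exact dependence on $q$ of the sample size at which local optimality begins.

\end{document}
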